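# A Short Proof of the Contraction Property in Compressive Covariance Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse covariance matrix can be estimated from quadratic measurements by solving a sequence of weighted ℓ₁-penalized problems. The main theorem of Wang and Zhao bounds the error of each stage by an oracle term, an optimization term, and a fraction of the previous error. We derive this theorem from two elementary lemmas. The optimality conditions bound a directional derivative of the loss from above, and random sparsification bounds it from below. Both bounds contain the same ℓ₁ term, which cancels, so no cone condition or restricted eigenvalue is needed. The proof keeps the original leading constant and reduces the contraction factor by one third.**

***Index Terms*—Covariance sensing, multistage convex relaxation, sparse eigenvalue, Maurey's empirical method.**

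## I. Introduction

When a high-dimensional data stream is too large to store, its covariance matrix can still be estimated from the energies of random projections. Chen et al. [2] analyzed convex programs for this task. Since the ℓ₁ penalty biases large entries, nonconvex penalties such as SCAD [3] and MCP [4] are often preferred. They are commonly handled by repeated linearization [5].

Zhang [6] showed, for least squares, that the error of this multistage procedure decreases geometrically to the oracle level. Huang and Zhang [7] treated general convex losses. Fan et al. [8] allowed inexact solutions and localized curvature, and related analyses cover proximal Newton solvers [9] and covariance estimation [10]. The most economical version known to us, due to Pan et al. [11, Proposition 2.2], assumes strong convexity on a cone.

Wang and Zhao [1, Theorem 12] state the contraction property for quadratic measurements under a sparse eigenvalue condition. Their proof follows [8]. It places the error in an ℓ₁ cone over a stage-dependent enlargement of the support, passes from sparse to restricted eigenvalues, bounds an intermediate estimator, and then separates the true support from its enlargement. This takes five lemmas and an eigenvalue comparison quoted without proof [1, Lemmas 22–26, Proposition 20].

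### A. Contributions

We give a complete proof that uses no cone, no enlarged support, and no eigenvalue comparison. Suppose the error of a stage has length $h$ and direction $U$, and let $z$ be the ℓ₁ norm of $U$ off the true support. The increase $\phi$ of the directional derivative along the error satisfies

$$\rho\min\{h,R\}-\frac{\lambda z}{4}\;\le\;\phi\;\le\; b+\lambda\sqrt{|\mathcal T|}-\frac{\lambda z}{4}.$$

Here $\rho$ is the sparse eigenvalue, $R$ is a localization radius, $b$ collects the oracle and optimization terms, and $\mathcal T$ is the set of entries estimated poorly at the previous stage. Cancelling $\lambda z/4$ and counting $\mathcal T$ proves the theorem.

The ingredients have precedents. The upper bound is a basic inequality of the kind in [7, Lemma 1]. The counting step comes from [6], and localization along a segment appears in [8]. The lower bound adapts Maurey's empirical method as used by Oliveira [12, Lemma 5.1] and by Lecué and Mendelson [13, Lemma 2.7]. Loh and Wainwright [14] absorb a loss of curvature into the penalty under an ℓ₁ side constraint. Our simplification is to sparsify only off the support and make the loss linear in $z$. It then cancels without a side constraint and without any sacrifice in $\rho$.

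### B. Organization

Sections II and III recall the estimator and the algorithm. Section IV states the results, Section V compares the hypotheses with those of [1], and Section VI concludes. Appendix A contains the entire proof of the theorem. Appendix B verifies the sparse eigenvalue condition for random designs, which [1] takes as an assumption.

### C. Notation

The norms $\|\cdot\|_1$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_{\max}$ are entrywise, and $\|\cdot\|_0$ counts nonzero entries. For an index set $\mathcal E$ with complement $\overline{\mathcal E}$, the matrix $X_{\mathcal E}$ agrees with $X$ on $\mathcal E$ and vanishes elsewhere. We write $\|X\|_H^2=\mathsf{vec}(X)^\top H\,\mathsf{vec}(X)$. The symbols $\odot$ and $\otimes$ denote the Hadamard and Kronecker products.

## II. Preliminaries

### A. The Measurement Model

Let $\Sigma^*\succ0$ be a $d\times d$ covariance matrix with support $\mathcal S^*$ of size $s^*$. The support is symmetric and contains the diagonal. We observe

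$$y_l=a_l^\top S a_l+\eta_l,\qquad l=1,\dots,m,$$

where $S$ is the sample covariance of $n$ observations and $\eta_l$ is noise.

**Assumption 1.** *The entries of $a_1,\dots,a_m$ are i.i.d. and sub-Gaussian, with mean zero, variance one, and fourth moment $\mu_4>1$.*

### B. The Estimator

The objective in [1] is $f(\Sigma)+\sum_{i,j}p_\lambda(|\Sigma_{ij}|)$ over $\Sigma\succ0$, where $\lambda>0$, $\tau\ge0$, and

$$f(\Sigma)=\frac1{2m}\sum_{l=1}^m\left(y_l-a_l^\top\Sigma a_l\right)^2-\tau\log\det\Sigma .$$

**Assumption 2.** *The function $p'_\lambda:[0,\infty)\to[0,\lambda]$, with $p_\lambda'(0)=\lambda$, is nonincreasing and vanishes on $[\alpha\lambda,\infty)$ for some $\alpha>0$.*

### C. Sparse Eigenvalues

The Hessian

$$\nabla^2f(\Sigma)=\frac1m\sum_{l=1}^m(a_l\otimes a_l)(a_l\otimes a_l)^\top+\tau\,\Sigma^{-1}\otimes\Sigma^{-1}\tag{1}$$

is positive semidefinite. It is nonincreasing in $\Sigma$ for the semidefinite order, because inversion reverses that order and $0\preceq X\preceq Y$ implies $X\otimes X\preceq Y\otimes Y$.

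**Definition 3** (Sparse Eigenvalue)**.** For $r\in(0,\infty]$, let $\mathcal B_r=\{\Sigma\succ0:\|\Sigma-\Sigma^*\|_{\mathsf F}\le r\}$. With $U$ ranging over symmetric matrices of unit Frobenius norm, set

$$\rho^-_{q,r}=\inf_{\Sigma\in\mathcal B_r,\ \|U\|_0\le q}\|U\|^2_{\nabla^2f(\Sigma)},\qquad L=\max_{\|U\|_0\le2}\|U\|^2_{\nabla^2f(\Sigma^*)}.$$

**Assumption 4.** *The radius $r$ and the integer $\tilde s$ satisfy $\rho:=\rho^-_{2s^*+2\tilde s,\,r}>0$ and $\tilde s\ge18(L/\rho)s^*$.*

This is [1, Assumption 4], with the unspecified constant in its condition $\tilde s\ge c_1s^*$ made explicit. Proposition 10 shows that a dimension-free $c_1$ suffices.

## III. Optimization Algorithm

The algorithm starts from $\widetilde\Sigma^{(0)}=I$. Stage $k$ approximately solves

$$\min_{\Sigma\succ0}\ f(\Sigma)+\|\Lambda\odot\Sigma\|_1\tag{2}$$

with the weights $\Lambda_{ij}=p'_\lambda\big(|\widetilde\Sigma^{(k-1)}_{ij}|\big)$.

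**Definition 5.** A matrix $\widetilde\Sigma\succ0$ is *$\varepsilon$-optimal* for (2) if $\|\nabla f(\widetilde\Sigma)+\Lambda\odot\Xi\|_{\max}\le\varepsilon$ for some $\Xi\in\partial\|\widetilde\Sigma\|_1$.

The output $\widetilde\Sigma^{(k)}$ may be any $\varepsilon$-optimal matrix, sparse or not. The choice of solver plays no role.

## IV. Statistical Theory

### A. Assumptions

**Assumption 6.** *There is a constant $c$ such that*

$$p'_\lambda(c\lambda)\ge\frac\lambda2,\qquad \min_{(i,j)\in\mathcal S^*}|\Sigma^*_{ij}|\ge(\alpha+c)\lambda,\qquad c\rho\ge\frac54 .$$

**Assumption 7.** *The tuning parameter satisfies*

$$4\big(\|\nabla f(\Sigma^*)\|_{\max}+\varepsilon\big)\le\lambda\le\frac{2\rho r}{3\sqrt{s^*}} .$$

The proof in [1] uses each of these conditions in the same or a stronger form (Section V-A). The upper bound on $\lambda$ is void for $r=\infty$, in which case $\rho$ is the sparse eigenvalue of the design alone.

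### B. Statistical Guarantees and Consequences

**Theorem 8** (Contraction Property)**.** *Under Assumptions 2, 4, 6 and 7, every $k\ge1$ satisfies*

$$\big\|\widetilde\Sigma^{(k)}-\Sigma^*\big\|_{\mathsf F}\le\frac1\rho\Big(\big\|(\nabla f(\Sigma^*))_{\mathcal S^*}\big\|_{\mathsf F}+\varepsilon\sqrt{s^*}\Big)+\delta\,\big\|\widetilde\Sigma^{(k-1)}-\Sigma^*\big\|_{\mathsf F},\tag{3}$$

*where $\delta=1/(c\rho)\le4/5$. Moreover, $\|\widetilde\Sigma^{(k)}-\Sigma^*\|_{\mathsf F}\le5\lambda\sqrt{s^*}/(4\rho)$.*

The theorem is deterministic. If, as in [1], Assumption 4 holds with probability at least $1-\exp(-\epsilon^2/2)$ and the other assumptions are in force, then (3) holds at all stages with at least that probability. This gives [1, Theorem 12]. For the value $c\rho=(2+\sqrt2)/2$ used there, we obtain $\delta=2/(2+\sqrt2)$ in place of $3/(2+\sqrt2)$.

From now on, write

$$G=\nabla f(\Sigma^*),\qquad b=\|G_{\mathcal S^*}\|_{\mathsf F}+\varepsilon\sqrt{s^*},\qquad h_k=\|\widetilde\Sigma^{(k)}-\Sigma^*\|_{\mathsf F}.$$

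**Corollary 9.** *Under the same assumptions, if $\varepsilon>0$ and $K\ge1+\log(\lambda/\varepsilon)/\log(1/\delta)$, then $h_K\le7b/\rho$.*

When $\lambda/\varepsilon\asymp\sqrt{\log d}$, a number of stages of order $\log\log d$ therefore suffices. The last result accounts for the number of measurements.

**Proposition 10.** *Let Assumption 1 hold, let $d\ge2$, and let the eigenvalues of $\Sigma^*$ lie in $[1/\kappa,\kappa]$. Suppose that $\tau\le1$, or that $r=\rho/(4\tau\kappa)$ as in [1]. There are constants $c_1,C,\rho_0>0$, depending only on $\kappa$ and the law of the sensing entries, with the following property. If*

$$\tilde s\ge c_1s^*\qquad\text{and}\qquad m\ge C(s^*+\tilde s)\log d,$$

*then Assumption 4 holds, with $\rho\ge\rho_0$, with probability at least $1-C/m$.*

In particular, the order $(s^*+\tilde s)\log^{3/2}d$ prescribed in [1] is enough.

## V. Discussion

### A. Comparison of the Hypotheses

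The first two conditions of Assumption 6 are [1, Assumption 9]. Three further conditions are absent from the statement of [1, Theorem 12] but are used in its proof. None can be deleted from Theorem 8. The examples below use exact minimizers, so (3) can be tested as $\varepsilon\to0$.

1. *The lower bound on $\lambda$* is the inequality in [1, Assumption 10], invoked in [1, Lemmas 24 and 25]. Take $\Sigma^*=I$, so that $h_0=0$. Let $\tau>0$, and let the $a_la_l^\top$ span the symmetric matrices. Choose $y$ so that $G$ has zero diagonal and $\|G\|_{\max}>\lambda$. Then (3) would force $\widetilde\Sigma^{(1)}=I$, which is not a minimizer.

2. *The upper bound on $\lambda$* is needed in the last step of [1, Lemma 25], in the stronger form $r>(2+\sqrt2)\lambda\sqrt{s^*}/(2\rho)$. Take $d=1$, $\Sigma^*=1$, and $f(\sigma)=\frac12(y-\sigma)^2-\log\sigma$, with minimizer $1+h$ for a small $h>0$. The first weight is zero, $|G|=h\big(1+(1+h)^{-1}\big)$, and $\rho=1+(1+r)^{-2}$. Thus (3) fails when $(1+r)^2<1+h$.

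3. *The condition $c\rho\ge5/4$* is weaker than the choice $c\rho=(2+\sqrt2)/2$ in [1, Lemma 26]. Take $d=1$, $f(\sigma)=\frac\rho2(\sigma-\Sigma^*)^2$, $\lambda=1/c$, and $\Sigma^*=1+p'_\lambda(1)/\rho$. For small $\rho$ the signal condition holds and $G=0$, yet every iterate equals $1$.

### B. Restricted Eigenvalues

Inequality (19) of [1] uses curvature $\rho$ in all directions with $\|U_{\overline{\mathcal E}}\|_1\le5\|U_{\mathcal E}\|_1$, where $\mathcal E\supseteq\mathcal S^*$ and $|\mathcal E|\le2s^*$. Theorem 8 also holds if this is assumed on $\mathcal B_r$ in place of Assumption 4. In the proof of Lemma 12, the entrywise bounds and $\phi(h)\ge0$ put $U$ in that cone for $\mathcal E=\mathcal S^*\cup\mathcal T$. Then $\phi(t)\ge\rho t$, and (7) follows without Lemma 11.

### C. The Size of the Oracle Term

Theorem 8 does not evaluate $b$. We neither use nor assert the order $\sqrt{s^*/(mn)}$ in [1, Corollary 15]. That order cannot hold for fixed $n$ and $m\to\infty$, since the measurements carry no more information than the $n$ samples.

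## VI. Conclusion

The contraction property follows from an upper and a lower bound on one scalar. The penalty off the support compensates for the curvature lost in non-sparse directions, so sparse eigenvalues can be used directly.

## Appendix A: Proof of Statistical Theory

Lemma 11 bounds the curvature in an arbitrary direction, and Lemma 12 bounds the error of one stage. The assumptions of Theorem 8 are in force throughout.

### A. Technical Lemmata

**Lemma 11.** *If $\Sigma\in\mathcal B_r$ and $U$ is symmetric with $\|U\|_{\mathsf F}=1$, then*

$$\|U\|^2_{\nabla^2f(\Sigma)}\ge\rho\left(1-\frac{\|U_{\overline{\mathcal S^*}}\|_1}{6\sqrt{s^*}}\right).\tag{4}$$

*Proof:* Let $\Sigma'=\Sigma^*+(\Sigma-\Sigma^*)_+$, where $(\cdot)_+$ replaces negative eigenvalues by zero. Then $\Sigma'\in\mathcal B_r$, $\Sigma'\succeq\Sigma$, and $\Sigma'\succeq\Sigma^*$. By (1), $H=\nabla^2f(\Sigma')$ lies below both $\nabla^2f(\Sigma)$ and $\nabla^2f(\Sigma^*)$. It therefore suffices to prove (4) for $H$, to which both bounds $\rho$ and $L$ apply.

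Put $z=\|U_{\overline{\mathcal S^*}}\|_1$. If $z=0$, then $U$ is $s^*$-sparse and (4) holds by definition. If $z>6\sqrt{s^*}$, the right side of (4) is negative. Otherwise, draw $(i,j)\in\overline{\mathcal S^*}$ with probability $|U_{ij}|/z$ and set

$$X=\frac z2\,\mathsf{sign}(U_{ij})\,\big(e_ie_j^\top+e_je_i^\top\big),$$

where the $e_i$ are the standard basis vectors. Then $\mathbb EX=U_{\overline{\mathcal S^*}}$, and $\|X\|_{\mathsf F}^2=z^2/2$ because $i\ne j$.

Let $V$ be $U_{\mathcal S^*}$ plus the average of $\tilde s$ independent copies of $X$. It is symmetric, has mean $U$, and has at most $s^*+2\tilde s$ nonzero entries. Jensen's inequality and independence give

$$\rho\le\rho\,\mathbb E\|V\|_{\mathsf F}^2\le\mathbb E\|V\|_H^2=\|U\|_H^2+\frac{\mathbb E\|X\|_H^2-\|\mathbb EX\|_H^2}{\tilde s}\le\|U\|_H^2+\frac{Lz^2}{2\tilde s}.$$

By Assumption 4, the last term is at most $\rho z^2/(36s^*)\le\rho z/(6\sqrt{s^*})$. ∎

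**Lemma 12.** *Let $\Lambda$ have entries in $[0,\lambda]$. Suppose that, for a set $\mathcal T$ with $|\mathcal T|\le s^*$,*

$$\Lambda_{ij}=0\ \text{ on }\mathcal S^*\setminus\mathcal T,\qquad\Lambda_{ij}\ge\lambda/2\ \text{ on }\overline{\mathcal S^*}\setminus\mathcal T.\tag{5}$$

*Then every $\varepsilon$-optimal solution $\widetilde\Sigma$ of (2) satisfies*

$$\rho\,\|\widetilde\Sigma-\Sigma^*\|_{\mathsf F}\le b+\lambda\sqrt{|\mathcal T|}\le\tfrac54\lambda\sqrt{s^*}.$$

*Proof:* The second inequality holds because $b\le\lambda\sqrt{s^*}/4$ by Assumption 7. For the first, we may write $\widetilde\Sigma=\Sigma^*+hU$ with $h>0$ and $\|U\|_{\mathsf F}=1$. The segment from $\Sigma^*$ to $\widetilde\Sigma$ consists of positive definite matrices. Put $z=\|U_{\overline{\mathcal S^*}}\|_1$ and

$$\phi(t)=\langle\nabla f(\Sigma^*+tU)-G,\,U\rangle,\qquad0\le t\le h.$$

*Upper bound.* By Definition 5, $\nabla f(\widetilde\Sigma)=\Omega-\Lambda\odot\Xi$ with $\|\Omega\|_{\max}\le\varepsilon$. Hence

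$$\phi(h)=\sum_{i,j}(\Omega_{ij}-G_{ij}-\Lambda_{ij}\Xi_{ij})\,U_{ij}.$$

Let $\chi_{ij}$ be the indicator of $\mathcal T$. We bound each term using (5).

- On $\mathcal S^*$, the term is at most $(|G_{ij}|+\varepsilon+\lambda\chi_{ij})|U_{ij}|$.
- Off $\mathcal S^*$, we have $\widetilde\Sigma_{ij}=hU_{ij}$, so $\Xi_{ij}U_{ij}=|U_{ij}|$. By Assumption 7, the term is at most $(\lambda/4-\Lambda_{ij})|U_{ij}|\le(\lambda\chi_{ij}-\lambda/4)|U_{ij}|$.

Summing and applying the Cauchy–Schwarz inequality gives

$$\phi(h)\le b+\lambda\sqrt{|\mathcal T|}-\frac{\lambda z}4.\tag{6}$$

*Lower bound.* Let $R=3\lambda\sqrt{s^*}/(2\rho)$, so that $R\le r$ by Assumption 7, and let $t=\min\{h,R\}$. We have $\phi(0)=0$ and $\phi'(\theta)=\|U\|^2_{\nabla^2f(\Sigma^*+\theta U)}\ge0$. Integrating (4) over $[0,t]$ gives

$$\phi(h)\ge\phi(t)\ge\rho t-\frac{\rho tz}{6\sqrt{s^*}}\ge\rho t-\frac{\lambda z}4.\tag{7}$$

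Together, (6) and (7) yield $\rho t\le b+\lambda\sqrt{|\mathcal T|}\le\frac54\lambda\sqrt{s^*}<\rho R$. Hence $t=h$, which proves the claim. ∎

### B. Proof of Theorem 8

*Proof:* For $k\ge0$, let $\mathcal T_k=\{(i,j):|\widetilde\Sigma^{(k)}_{ij}-\Sigma^*_{ij}|>c\lambda\}$. Then

$$c\lambda\sqrt{|\mathcal T_k|}\le h_k.\tag{8}$$

By Assumption 6, outside $\mathcal T_k$ we have $|\widetilde\Sigma^{(k)}_{ij}|\ge\alpha\lambda$ on $\mathcal S^*$ and $|\widetilde\Sigma^{(k)}_{ij}|\le c\lambda$ off $\mathcal S^*$. By Assumptions 2 and 6, the weights of stage $k+1$ therefore satisfy (5) with $\mathcal T=\mathcal T_k$.

Both $I$ and $\Sigma^*$ vanish off $\mathcal S^*$, so $|\mathcal T_0|\le s^*$. If $|\mathcal T_{k-1}|\le s^*$, then Lemma 12 and (8) give

$$h_k\le\frac b\rho+\frac{h_{k-1}}{c\rho}\qquad\text{and}\qquad h_k\le\frac{5\lambda\sqrt{s^*}}{4\rho}\le c\lambda\sqrt{s^*}.$$

The first inequality is (3). The second, with (8), gives $|\mathcal T_k|\le s^*$ and completes the induction. ∎

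### C. Proof of Corollary 9

*Proof:* Iterating (3) from the first stage gives $\rho h_K\le b/(1-\delta)+\frac54\delta^{K-1}\lambda\sqrt{s^*}$. The first term is at most $5b$, and the second is at most $\frac54\varepsilon\sqrt{s^*}\le\frac54b$. ∎

## Appendix B: Proof of Proposition 10

This appendix is not used in the proof of Theorem 8. It relies on two published results.

- *Hanson–Wright inequality* [15]. Under Assumption 1, if $\|U\|_{\mathsf F}=1$ and $Z=a_1^\top Ua_1$, then $\mathbb P(|Z-\mathbb EZ|>t)\le2\exp(-c'\min\{t^2,t\})$ for all $t>0$. The constant $c'>0$ depends only on the law of the entries.
- *Small-ball bound* [13, Corollary 2.5]. Let $x_1,\dots,x_m\in\mathbb R^N$ be i.i.d., and let $q\le N$. Suppose $\mathbb P(|\langle x_1,v\rangle|>u)\ge\beta$ for all $q$-sparse unit vectors $v$, and $m\ge C_1\beta^{-2}q\log(eN/q)$. Then, with probability at least $1-\exp(-C_2\beta^2m)$, all such $v$ satisfy $\frac1m\sum_l\langle x_l,v\rangle^2\ge u^2\beta/2$. The constants $C_1,C_2>0$ are absolute.

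*Proof:* The constants $C'$ and $C''$ below depend only on the law of the entries.

*Lower bound on $\rho$.* For symmetric $U$ with $\|U\|_{\mathsf F}=1$,

$$\mathbb EZ^2\ge\operatorname{Var}Z=(\mu_4-1)\sum_iU_{ii}^2+2\sum_{i\ne j}U_{ij}^2\ge\nu:=\min\{\mu_4-1,2\}.$$

The Hanson–Wright inequality gives $\mathbb E(Z-\mathbb EZ)^4\le C'$, so $\mathbb EZ^4\le8(1+C'/\nu^2)(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality,

$$\mathbb P(Z^2>\nu/2)\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\beta:=\frac1{32(1+C'/\nu^2)}.$$

Identify the symmetric matrices isometrically with $\mathbb R^N$, $N=d(d+1)/2$, by listing the upper triangle and multiplying off-diagonal entries by $\sqrt2$. This does not increase the number of nonzero entries. Apply the small-ball bound to $x_l=a_la_l^\top$, with $u^2=\nu/2$ and $q=\min\{2s^*+2\tilde s,N\}$. Since $\Sigma\preceq(\kappa+r)I$ on $\mathcal B_r$, formula (1) gives

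$$\rho\ge\rho_0+\tau(\kappa+r)^{-2},\qquad\rho_0:=\nu\beta/4,$$

with probability at least $1-\exp(-C_2\beta^2m)$, provided $C$ is large enough.

*Upper bound on $L$.* For a symmetric $2$-sparse $U$ of unit norm, there are indices $i,j$ such that $(a_l^\top Ua_l)^2\le(a_l)_i^4+(a_l)_j^4$ for all $l$. Markov's inequality for the fourth power of a centered i.i.d. sum gives

$$\mathbb P\Big(\frac1m\sum_l(a_l)_i^4>2\mu_4\Big)\le\frac{C''}{m^2}.$$

We have $d\le s^*\le m$ for large $C$. A union bound over $i$ and formula (1) therefore give $L\le4\mu_4+\tau\kappa^2$ with probability at least $1-C''/m$.

*The ratio.* After enlarging $C$, both events hold with probability at least $1-C/m$. On their intersection,

$$\frac L\rho\le\frac{4\mu_4}{\rho_0}+\kappa^2\min\Big\{\frac\tau{\rho_0},\,(\kappa+r)^2\Big\}.$$

If $\tau\le1$, the minimum is at most $1/\rho_0$. If $\tau>1$ and $r=\rho/(4\tau\kappa)$, then $\rho\le L$ gives $r\le\mu_4+\kappa$, and the minimum is at most $(\mu_4+2\kappa)^2$. In both cases $18L/\rho$ is bounded by a constant $c_1$ of the required kind, so $\tilde s\ge c_1s^*$ implies Assumption 4. ∎
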